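# The Recoverability of Densities from Bounded-Degree Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based learning methods often replace a sample by its unweighted $k$-nearest neighbor graph. Von Luxburg and Alamgir asked whether this graph still determines the sampling density. Existing guarantees require $k$ to grow polynomially with the sample size, although in practice $k$ is a constant. We show that the answer at constant degree depends on the dimension. In dimension at least three, a sufficiently large fixed $k$ allows the log-density to be estimated consistently, up to an additive constant, at almost all nodes of the giant component. In dimensions one and two, no fixed $k$ suffices, even when the support is known. In the plane, every sublinear $k\to\infty$ suffices, however slowly it grows. The estimator transfers the output of a local filter through stretched windows of increasing size.

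## I. Introduction

Nearest neighbor graphs are a standard input to spectral clustering, manifold learning and graph neural networks. The coordinates of the data are often discarded once the graph is built. Von Luxburg and Alamgir [1] asked whether the density of the data can be estimated from the adjacency matrix alone.

Sparsity makes this question difficult. Every node has out-degree $k$, and a small window looks almost the same whatever the local density. The density appears only as an asymmetry of relative size $(k/n)^{1/d}$, where $n$ is the sample size and $d$ the dimension. For fixed $k$ this signal vanishes, while the local noise does not.

Earlier work either assumes a polynomially large degree or uses a connection rule that does not adapt to the density. The guarantee of [1] covers $d=1$ and $k\gg n^{2/3}\log^{1/3}n$. Hashimoto, Sun and Jaakkola [2] treat every dimension when $k\gg n^{2/(d+2)}\log^{d/(d+2)}n$, under an equicontinuity hypothesis. They also observe accurate estimates at logarithmic and constant degree, which their theory does not cover. Related results on ordinal embedding [3], [4] and stationary measures [5] likewise need polynomial degree. Shortest paths reveal only a conformally distorted metric [6]. Reconstruction results for random geometric graphs [7], [8] concern a fixed connection rule.

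This paper addresses the bounded-degree case with a method that has a loose parallel in the study of downsampled graph convolutional networks. Shu, Sheng, Ji, Feng and Hu [9] view a sparse graph through a window of a fixed model. They stretch the window according to its density, so that different sizes become comparable, and accumulate transfer errors layer by layer. We work with nested windows of a single nearest neighbor graph. Their error bound grows with the size of the graph. Our main task is to make the errors summable over all scales and proportional to the vanishing signal.

**Contributions:**

- We construct an estimator that recovers the density at bounded degree when $d\ge3$, and at any diverging sublinear degree when $d=2$.
- We prove that bounded degree is insufficient when $d\le2$. Thus bounded degree can suffice exactly when $d\ge3$, and the threshold in the plane is exactly $k\to\infty$.

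## II. Preliminaries

Let $X_1,\dots,X_n$ be independent with density $p$ on $\Omega\subset\mathbb R^d$. We identify nodes with their positions. Let $N(x)$ be the set of the $k$ nearest neighbors of $x$, and put $A_{xy}=\mathbb 1\{y\in N(x)\}$. An estimator sees only $A$ and $d$. Paths and components ignore edge directions. We write $v_d$ for the volume of the unit ball and $h=(k/n)^{1/d}$.

**AS1:** $\Omega$ is bounded, open and convex.

**AS2:** $u=\log p$ has a uniformly continuous gradient on $\Omega$.

Dilating the sample preserves the graph, so $u$ can be identified only up to an additive constant.

**Definition 1.** An estimator $\hat u$ *recovers the density on* a random set of nodes $\mathcal I_n$ if there are random numbers $c_n$ such that, for every $\varepsilon>0$,
$$
n^{-1}\#\{i\in\mathcal I_n:|\hat u_i-u(X_i)-c_n|>\varepsilon\}\to0
$$
in probability. It recovers the density *on a fraction $\beta$* if this holds for some $\mathcal I_n$ of size at least $(\beta-o_P(1))n$.

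## III. A Stretched Graph Model and Transfer Across Scales

### A. A Stretched Random Graph Model

Stretch space around $x_0\in\Omega$ so that $r=(k/(v_dnp(x_0)))^{1/d}$ becomes the unit of length. Locally, the sample then resembles the following model.

**Definition 2.** A *stretched model* with parameters $(\epsilon,\tau)$ is a Poisson process on $\mathbb R^d$ with intensity
$$
\lambda=(k/v_d)e^{\phi},\qquad |\phi|\le\epsilon,\qquad \operatorname{Lip}(\phi)\le\tau .
$$
Its local unit of length is $s(x)=e^{-\phi(x)/d}$. The model is *homogeneous* if $\phi$ is constant.

Here $\phi(y)=u(x_0+ry)-u(x_0)$, so $\tau$ has order $h$. Our aim is to estimate $\nabla\phi$ with error $o(\tau)$.

### B. A Transfer Method for Nearest Neighbor Graphs

Fix a large $\Lambda=\Lambda(d)\ge10^3$, and put $\ell_j=\Lambda^{j+10}$ and $\rho_j=\ell_j/100$. The method uses three constants $\mu,\theta,\kappa$ that depend only on $(k,d)$. They are defined in Lemma 1 and Theorem 3. Ties are broken by node index, or by independent uniform labels in a Poisson model.

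**Distances.** Let $\psi(t)$ be the fraction of a unit ball covered by another unit ball at distance $t$. Join $x,y$ by a *link* of length $t$ if
$$
|N(x)\cap N(y)|=k\psi(t),\qquad t\in[1/8,1].
$$
Let $D_0$ be the shortest-path distance along links, and let $D=D_0/\mu$.

**Charts.** The level-$j$ *frame* of $y$ consists of $d$ distinct other nodes $b_1,\dots,b_d$ with $D(y,b_i)\le2\rho_j$. They are chosen to minimize the largest of the numbers $|D(y,b_i)-\rho_j|$ and $|D(b_i,b_{i'})-\sqrt2\rho_j|$, $i\ne i'$. The associated chart is
$$
\xi_y^j(z)=\left(\frac{D(y,z)^2+\rho_j^2-D(b_i,z)^2}{2\rho_j}\right)_{i\le d}.
$$
If $b'_1,\dots,b'_d$ is the level-$(j-1)$ frame of $z$, let $O^j_{yz}$ be the matrix with columns $(\xi_y^j(b'_i)-\xi_y^j(z))/\rho_{j-1}$.

**Filter and transfer.** Define the band
$$
\mathcal A_j(v)=\{z:\ell_j\le|z|\le2\ell_j,\ |\langle z,v\rangle|\le|z||v|/2\},
$$
and let $\nu_j=k|\mathcal A_j(v)|/v_d$ for $v\ne0$. Set
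$$
\hat V_0(x,y)=\frac dk\sum_{z:\,D(y,z)\le3}(A_{yz}-A_{zy})\,\xi_y^0(z),\qquad
\hat V_j(x,y)=\frac1{\theta\nu_j}\sum_zO^j_{yz}\hat V_{j-1}(y,z).\tag{1}
$$
The second sum runs over the nodes $z$ that have a level-$(j-1)$ frame and satisfy $D(y,z)\le3\ell_j$ and $\xi^j_y(z)\in\mathcal A_j(\xi^j_y(x))$. We instead set $\hat V_j(x,y)=0$ if $D(x,y)>3\ell_{j+1}$, if $y$ has no level-$j$ frame, or if the value in (1) has norm above $3^jk$.

The band forces a turn at each step. This separates the region that produces the signal from the paths that carry it to larger scales.

**Integration.** Let $\varsigma=(k^{-1/2}+h)h^{d/2-1}$. Let $M$ be the largest level with $t:=h\ell_M\le\varsigma^{1/(2d)}$.

Let $\hat g(y)$ be the average of $\hat V_M(x,y)/\kappa$ over the nodes $x$ with $\ell_{M+1}\le D(x,y)\le2\ell_{M+1}$. For $z\in\mathcal N(y):=\{z:D(y,z)\le\ell_M\}$, let $\Gamma_{yz}$ be $\langle\hat g(y),\xi_y^M(z)\rangle$ clipped to $[-\sqrt t,\sqrt t]$, or zero if it is undefined. Let $\bar u$ minimize
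$$
\Phi(v)=\frac1n\sum_y\frac1{|\mathcal N(y)|}\sum_{z\in\mathcal N(y)}|v_z-v_y-\Gamma_{yz}|.\tag{2}
$$
Finally, $\hat u_i$ is the average of $\bar u$ over $\mathcal N(y)$, where $y$ is the node of the largest link component that is fewest edges away from $X_i$.

## IV. Recoverability of the Density

**Theorem 1** (Recovery). *For every $d\ge2$ there are $k_0,C,\alpha>0$, depending only on $d$, with the following property. Suppose that $k\ge k_0$, that $k/n\to0$, and that either $d\ge3$ or $k\to\infty$. Under AS1 and AS2, the estimator $\hat u$ recovers the density on the largest component of the graph. This component has at least $(1-Ce^{-k^\alpha}-o_P(1))n$ nodes.*

**Theorem 2** (Impossibility). *Let $d\in\{1,2\}$ and fix $k$. View the unit ball of $\mathbb R^d$ as a subset of $\mathbb C$, and define densities on it by*
$$
p_a(x)=\frac1{v_d}\left(\frac{1-a^2}{|1+ax|^2}\right)^d,\qquad0\le a\le1/4 .
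$$
*The laws $\mathcal L_{n,a}$ of the adjacency matrix satisfy*
$$
\limsup_{n\to\infty}\operatorname{TV}(\mathcal L_{n,a},\mathcal L_{n,0})\le C_k\sqrt a .
$$
*Consequently, for small $a>0$, no estimator recovers both $p_0$ and $p_a$ on a fraction $\beta>1/2$.*

**Discussion.** The signal has size $h$. Averaging over a macroscopic window reduces the noise to order $k^{-1/2}h^{d/2}$. At fixed $k$, the signal dominates precisely when $d>2$. Theorem 2 shows that the obstruction at $d=2$ applies to every estimator.

Some nodes must be excluded at fixed $k$, since a positive fraction lie in isolated cliques that all look alike. When $k\to\infty$, Theorem 1 covers all but $o(n)$ nodes.

Given $\mu,\theta,\kappa$, the estimator runs in polynomial time for fixed $d$. These constants are defined by limits, and we give no closed form for them or for $k_0$. We do not determine the threshold for growing $k$ in dimension one, and we report no experiments.

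Several ingredients come from earlier work. Integrating local gradient estimates is the plan of [1], and common neighbors are used to measure distance in [7]. Averaging vectors through local frames appears in [10], and multiscale synchronization in [11]. Isotropy is used to remove drift across scales in [12]. Our distance estimates follow the first-passage arguments of Kesten [13] and Talagrand [14]. The deformation used for Theorem 2 is in the spirit of Richthammer's Mermin–Wagner argument [15].

## Appendix A: Preliminaries

**Inserted points.** Expectations of a statistic of specified nodes are taken with those nodes inserted into the process. By the Mecke formula [16], the expected sum over tuples of distinct nodes is the integral of these expectations against $\lambda\otimes\dots\otimes\lambda$.

**Change of intensity.** Let $\mathbb P_o$ be the homogeneous model with intensity $\lambda(o)$. Put $\Delta=\sqrt k\,\tau\ell^{1+d/2}$. On $B(o,\ell)$ we have $\int(\lambda-\lambda(o))^2/\lambda(o)\le C\Delta^2$. The two restricted Poisson laws therefore have Hellinger distance at most $C\min(1,\Delta)$ and $\chi^2$-divergence at most $e^{C\Delta^2}-1$. For $F$ depending on this ball, Cauchy–Schwarz gives
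$$
|\mathbb EF-\mathbb E_oF|\le C\min(1,\Delta)\big((\mathbb E|F|^2)^{1/2}+(\mathbb E_o|F|^2)^{1/2}\big).\tag{3}
$$
If $\Delta=O(1)$, events depending on the ball also satisfy $\mathbb P(\mathcal E)\le C\,\mathbb P_o(\mathcal E)^{1/2}$.

**Peierls bound.** Suppose the cubes of a grid are marked, each with probability at most $\pi$, with a bounded range of dependence. There are at most $C^m$ connected sets of $m$ cubes containing a given cube. The probability that one of them is at least half marked is therefore at most $(C\pi^c)^m$.

**Convex distance** [14]. On a product space, put
$$
d_T(\omega,\mathcal E)=\sup_{\|a\|_2\le1}\inf_{\omega'\in\mathcal E}\sum_i|a_i|\mathbb 1\{\omega_i\ne\omega_i'\}.
$$
Then $\mathbb P(\mathcal E)\,\mathbb P(d_T(\cdot,\mathcal E)\ge x)\le e^{-x^2/4}$.

**Fixed sample size.** An independent sample is a Poisson process conditioned on its size. By Stirling's formula, its restriction to a set of probability at most $1/2$ has density at most $C$ with respect to the Poisson law.

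With probability $1-O(e^{-cn})$ we can also couple the sample between Poisson processes $\omega^-\subset\omega^+$ of intensities $np/2$ and $2np$. Call a grid cube of side $Lh$ *sparse* if some ball of radius $Lh$, centered in $\Omega$ within $2Lh$ of the cube, holds at most $k+1$ points of $\omega^-$. For large $L$ this has probability at most $Ce^{-cL^dk}$, with constants depending on $p$.

Suppose $x\in\Omega$, $R>2Lh$, and the open ball $B(x,R)$ holds at most $k+1$ sample points. By convexity,
$$
\text{every cube meeting a segment in $\Omega$ from $x$, of length at most $R+Lh$, is sparse.}\tag{4}
$$

## Appendix B: Proof of Sampling Lemmas

In Appendices B and C we work in a stretched model with $d\ge2$, large $k$, and small $\tau\le\epsilon$. Constants depend only on $d$.

**Lemma 1.** *There are $\alpha\in(0,1/2)$ and $\ell_*$ depending on $d$, and $\mu\in[1/2,2]$ and $\theta\in[1-Ce^{-k^\alpha},1]$ depending on $(k,d)$, with the following property. Let $\ell_*\le\ell\le1/\tau$, put $\delta=(k\ell)^{-\alpha}+\tau\ell$, and insert at most ten points. There is an event of probability at least $1-Ce^{-(k\ell)^\alpha}$, depending only on $B(o,20\ell)$, on which the nodes of $B(o,\ell)$ split into core and stray nodes and the following hold.*

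*(a) The edges and links at a node $x$ have Euclidean length at most $\sqrt\ell$. They do not change when points outside $B(x,\sqrt\ell)$ are deleted.*

*(b) The link component of a stray node has Euclidean diameter and $D$-diameter at most $\sqrt\ell$. There are no stray nodes if $\ell\le k$. A node of $B(o,\ell/2)$ whose graph component has Euclidean diameter above $\sqrt\ell$ is within $\ell^{1/4}$ edges of a core node.*

*(c) Core nodes are $C\delta\ell$-dense, and any two satisfy*
$$
\big|D(x,y)-|x-y|/s(o)\big|\le C\delta\ell+2\cdot\mathbb 1\{|x-y|<1/2\}.
$$

*In addition:*

*(d) A single inserted point is core with probability $\theta+O(\delta)$. For each fixed $F:B(o,\ell)\to[-1,1]$, with probability at least $1-Ce^{-(k\ell)^\alpha}$,*
$$
\sum_{x\ \mathrm{core}}F(x)=\theta\int F\lambda+O(\delta k\ell^d).
$$

*Proof.* Call a closed unit grid cube *regular* if, for all balls $B,B'$ of radius at most 3 centered within $10\sqrt d$ of it, the number of points in $B\cap B'$ is within $k^{3/4}$ of $\lambda(B\cap B')$. By Bernstein's inequality on a net of mesh $1/k$, a cube is irregular with probability at most $e^{-c\sqrt k}$.

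Near a regular cube, every ball of radius $Ck^{-1/(4d)}$ contains a node, and every ball of radius 2 contains more than $k+1$. Neighbor radii equal $s(x)+O(k^{-1/4}+\tau)$. Hence all pairs at distance between $1/5$ and $4/5$ are linked, and each link has length $|x-y|/s(x)+O(k^{-1/4}+\tau)$.

If all balls of radius $R$ near $x$ hold more than $k+1$ points, every neighbor ball containing $x$ has radius below $R$. The edges and links at $x$ are then determined by $B(x,3R)$. This gives (a) in both cases below.

Let $q=q(d)$ be large and $\alpha=1/(4d(q+1))$. We first prove (c) with a constant $\mu_\ell$ in place of $\mu$.

*Small windows: $\ell\le k^q$.* With the required probability, all cubes meeting $B(o,15\ell)$ are regular. Declare all nodes core and put $\mu_\ell=1$. Summing link lengths gives the lower bound in (c). For the upper bound, divide the segment into pieces of length between $1/4$ and $3/4$, and move the division points to nearby nodes. Pairs closer than $1/2$ are joined by two links.

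*Large windows: $\ell>k^q$.* Put $w=\ell^{1/q}>k$ and $L=\ell^{1/(2d+4)}$. The exponents in the factors $w^{O(1)}$ below depend only on $d$. We choose $q$ so that these factors are at most $L^{1/20}$.

Call the configuration *tame* on a ball if each cube meeting the ball has at most $w^2$ points, and each component of the union of irregular cubes that meets the ball has diameter at most $w$. By the Peierls bound, tameness on $B(o,15\ell)$ fails with probability at most $\ell^Ce^{-cw}$. Under tameness, balls of radius $Cw$ hold more than $k+1$ points, so edges and links have length $O(w)$. Call a node core if its link component has Euclidean diameter above $2w$.

Fill the holes of the irregular components. The maximal filled components are disjoint compact sets of diameter at most $w$. Each has connected boundary, because a domain in $\mathbb R^d$ with connected complement has connected boundary [17]. Call the closure of the remaining set the *sea*. It is covered by regular cubes. Two of its points can be joined in the sea within distance $w$ of the segment between them, by going around the filled components.

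A connected union of edges of diameter above $w$ must meet the sea. An edge that meets a regular cube has its tail within distance 2 of that cube. Nodes within distance 2 of touching regular cubes are joined by $O(1)$ links.

Every link comes from two edges whose tails are its endpoints. Thus each node in a link component of diameter above $w$ reaches the vicinity of the sea within distance $O(w)$, using $w^{O(1)}$ links. The same holds for graph components and edges. This proves (b) and the density of core nodes, and gives
$$
D_0(x,y)\le w^{O(1)}(1+|x-y|)\qquad\text{for core }x,y.\tag{5}
$$

*Concentration.* Take $\phi=0$ and points $o_1,o_2$ at distance $L$. Let $\mathsf T$ be the least $D_0$-distance between core nodes of $B(o_1,Cw)$ and $B(o_2,Cw)$. Its median $m_L$ does not depend on the position or direction of the pair. Under tameness on $B(o_1,2L^2)$ we have $L/(Cw)\le\mathsf T\le Lw^{O(1)}$, and an optimal path stays in $B(o_1,L^2)$.

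Let $I(\omega)$ be the set of cubes within $C'w$ of this path, for a large $C'$. Then $|I(\omega)|\le Lw^{O(1)}$. Suppose another tame configuration $\omega'$ differs from $\omega$ in $m$ of these cubes. Follow the path, and whenever it comes within $C'w$ of a changed cube, skip past its last such visit to that cube. The retained pieces are paths of core nodes in $\omega'$, with unchanged lengths. The gaps have total Euclidean length $O(mw)$. By (5),
$$
\mathsf T(\omega')\le\mathsf T(\omega)+w^{O(1)}(1+m).
$$

For any $x$, a tame configuration with $\mathsf T\le x$ therefore has convex distance at least $2\sqrt w$ from the tame configurations with $\mathsf T\ge x+L^{2/3}$. Taking $x=m_L$ and $x=m_L-L^{2/3}$ gives
$$
\mathbb P(|\mathsf T-m_L|>L^{2/3})\le\ell^Ce^{-cw}.
$$
Inserted points change $\mathsf T$ by at most $w^{O(1)}$ under tameness.

This estimate passes to a general stretched model by scaling and change of intensity, since $\sqrt k\,\tau L^{d+2}\le1$. Put $\mu_\ell=m_L/L$. A union bound over a net, together with (5), shows that all core pairs in $B(o,10\ell)$ with $|x-y|=Ls(x)+O(w)$ satisfy
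$$
D_0(x,y)=\mu_\ell L\,(1+O(L^{-1/4})).
$$
Dividing a segment into such steps, and using (5) for the remainder, gives the upper bound in (c). Cutting an arbitrary path at its successive exits from balls of radius $Ls(\cdot)$ gives the lower bound.

*The constants.* Apply (c) with $\phi=0$ at scales $\ell$ and $\ell'\in[\ell,2\ell]$, to a pair at distance of order $\ell$. This gives $\mu_{\ell'}/\mu_\ell=1+O((k\ell)^{-\alpha})$. Hence $\mu=\lim\mu_\ell$ exists, is close to 1, and can replace $\mu_\ell$.

Let $\theta$ be the probability that an inserted point has an unbounded link component when $\phi=0$. Applying (b) and (c) at all scales $2^i\ell$ shows that the point is core with probability $\theta+O(e^{-(k\ell)^\alpha})$. Taking $\ell=k$ gives the bound on $\theta$.

In small windows, (d) now follows from Bernstein's inequality. In large tame windows, being core is decided within distance $Cw$, so (3) changes its probability by at most $\sqrt k\,\tau w^{O(1)}\le\tau\ell$. Group the sum in (d) into blocks of side $Cw$. After truncation at the tameness bounds, the block sums are at most $w^{O(1)}$ and split into $O(1)$ independent families. Hoeffding's inequality completes the proof. ∎

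Put $\sigma=k^{-1/2}+\tau$. The filter in true coordinates is
$$
U(y)=\frac dk\sum_{|z-y|\le2}(A_{yz}-A_{zy})(z-y).
$$

**Lemma 2.** *The number $N_1$ of nonzero terms in $U(y)$ satisfies $\mathbb EN_1^2\le Ck^2\sigma^2$. If $|\nabla\phi-g|\le\epsilon\tau$ on $B(y,4)$, then*
$$
\mathbb EU(y)=g+O\big(\tau(\epsilon+k^{-1/2})\big).
$$

*Proof.* Take $y=0$ and put $m(R)=\lambda(B(0,R))$. A point $z$ contributes only if $k-\frac12$ lies between the counts of other points in $B(0,|z|)$ and $B(z,|z|)$. Both counts have mean $m(|z|)+O(k\tau)$. By their fourth moments, even with one more point inserted, this has probability at most
$$
\pi(z)=C\min\{1,(k\sigma/|m(|z|)-k|)^4\}.
$$
Thus $\mathbb EN_1^2\le\int\pi\lambda+(\int\sqrt\pi\,\lambda)^2\le Ck^2\sigma^2$.

Let $G$ have the Gamma$(k,1)$ law. A Poisson variable of mean $m$ is below $k$ with probability $\mathbb P(m<G)$. Therefore
$$
\mathbb EU(0)=\mathbb E\,\frac dk\int_{|z|\le2}\big(\mathbb 1\{m(|z|)<G\}-\mathbb 1\{\lambda(B(z,|z|))<G\}\big)\,z\,\lambda(z)\,dz .
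$$
Here $\lambda(B(z,|z|))=m(|z|)\exp(\langle g,z\rangle+O(\epsilon\tau))$. For every $G$, the expression under the expectation is $O(\tau)$.

Suppose $|G/k-1|\le1/2$. Along a unit direction $e$, the two indicators switch at radii $R$ and $R'$ with
$$
R=1+O(\epsilon+|G/k-1|),\qquad R-R'=R^2\langle g,e\rangle/d+O(\epsilon\tau).
$$
Since $\int_{S^{d-1}}ee^\top de=v_dI$, the expression equals $R^{d+2}g+O(\epsilon\tau)$. Finally, $\mathbb E|G/k-1|\le k^{-1/2}$. ∎

## Appendix C: Proof of Theorem 3

We first express the estimator in true coordinates. Let $Q_y^j$ be the orthogonal polar factor of the matrix with columns $b_i-y$. Put $V_j(x,y)=Q_y^j\hat V_j(x,y)$. Apart from the norm cutoff, (1) becomes
$$
V_j(x,y)=(\hat K_jV_{j-1})(x,y):=\sum_z\hat K_j(x,y,z)V_{j-1}(y,z).
$$
Here $\hat K_j=(\theta\nu_j)^{-1}Q_y^jO_{yz}^j(Q_z^{j-1})^\top$ on the triples used in (1), and $\hat K_j=0$ on the others.

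Call $(x,y)$ a *$j$-pair* if $0.9\ell_{j+1}\le|x-y|\le2.1\ell_{j+1}$. For a level-$j$ statistic, $\|F\|$ is the supremum of $(\mathbb E|F(x,y)|^2)^{1/2}$ over $j$-pairs. For matrices, $|\cdot|$ is the operator norm.

To *localize* a level-$j$ statistic to a region, compute edges and links from the points within $\ell_j/\Lambda^3$ of the region, and then keep only the nodes inside it. Let $\tilde V_j(x,y)$ be $V_j(x,y)$ localized to $B(y,6\ell_{j+1})$. Let $\chi_j(x)$ be the indicator, localized to $B(x,\rho_{j-1})$, that the link component of $x$ leaves $B(x,\rho_{j-1}/2)$. These statistics are equivariant under all isometries.

**Theorem 3** (Transfer of the local filter). *For $k\ge k_0(d)$ there is $\kappa=\kappa(k,d)\in[1/2,2]$ with the following property. Consider a sequence of stretched models, degrees $k\ge k_0$, levels $M\to\infty$ and vectors $g$ such that*
$$
\epsilon\to0,\qquad\tau\ell_M\le\epsilon,\qquad\sigma\ell_M^{-d/2}=o(\tau),
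$$
*and $|\nabla\phi-g|\le\epsilon\tau$ on $B(0,\ell_{M+2})$. Then, uniformly over $M$-pairs $(x,0)$,*
$$
\mathbb E\big|\tilde V_M(x,0)-\kappa\,\chi_M(x)\chi_M(0)\,g\big|^2=o(\tau^2).
$$

*Proof.* Put $\delta_j=(k\ell_j)^{-\alpha}+\tau\ell_j$, so that $\sum_{j\le M}\delta_j\le C(k^{-\alpha}+\epsilon)$. Let $\eta>0$ be a small constant. We take $k$ large and $\epsilon$ small in terms of $\eta$. The constants $C$ do not depend on $\eta$.

Write $\mathrm n_j$ for quantities bounded by $C\exp(-c(k\ell_j)^\alpha)$. Call events of this probability *negligible*, and write $\doteq$ for equality outside one. By the Mecke formula, a union of negligible events over the pairs or triples in a window of radius $O(\ell_j)$ is negligible.

Every level-$j$ statistic below is bounded by $k(CN)^{j+3}$, where $N$ is the number of points in such a window. Its $L^4$ norm is therefore $\exp(O(\log^2(k\ell_j)))$. Negligible events thus contribute only $\mathrm n_j$ to its $L^2$ norm.

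**Step 1: the kernels.** Fix a $j$-pair $(x,y)$, and apply Lemma 1 with $o=y$ and $\ell=\ell_{j+2}$. On its event, $\chi_j$ and $\chi_{j-1}$ equal the core indicator $\chi$. Also, $V_j(x,y)$ vanishes unless both nodes are core. Its computation stays within $D$-distance $4\ell_{j+1}$ of $y$, so $V_j\doteq\tilde V_j$.

For core $y$, part (c) shows that the vectors $(b_i-y)/(s(y)\rho_j)$ have Gram matrix $I+O(\delta_j)$. By polarization, core nodes $z$ satisfy
$$
Q_y^j\xi_y^j(z)=(z-y)/s(y)+O(\delta_j\ell_j).\tag{6}
$$
There is an additional error, of size at most 1, only when $z$ is within $1/2$ of $y$ or of its frame.

Near a regular cube, one-way edges have length in $[1/2,2]$. Lemma 2 and (6) therefore give
$$
\|\tilde V_0\|\le C\sigma,\qquad\|\tilde V_0-U\|\le C\eta\sigma.\tag{7}
$$

With $\mathcal A=\mathcal A_j(x-y)$, define the deterministic kernels
$$
H_j(x,y,z)=\frac{\mathbb 1\{z-y\in\mathcal A\}}{\nu_j},\qquad
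\bar H_j(x,y,z)=\frac{\mathbb 1\{z-y\in s(y)\mathcal A\}}{\lambda(z)\,|s(y)\mathcal A|}.
$$
Thus $\int\bar H_j\lambda(z)\,dz=1$. For $\mathcal B=\mathcal A$ or $s(y)\mathcal A$, define the envelope
$$
e_\delta[\mathcal B]=\nu_j^{-1}\big(\delta\,\mathbb 1\{z-y\in\mathcal B\}+5\cdot\mathbb 1\{\operatorname{dist}(z-y,\partial\mathcal B)\le\delta\ell_j\}\big).
$$
Its integral against $\lambda(z)\,dz$ is $O(\delta)$. By (6), outside a negligible event,
$$
|\hat K_j-\theta^{-1}\chi(x)\chi(y)\chi(z)\bar H_jI|\le\bar e_j:=e_{C\delta_j}[s(y)\mathcal A].\tag{8}
$$
In particular $|\hat K_j-K_j|\le e_\eta[\mathcal A]$, where
$$
K_j=\theta^{-1}\chi_j(x)\chi_j(y)\chi_j(z)H_jI.
$$

Let $T_j(y,z)$ be the convex hull of $B(y,4\rho_j)\cup B(z,4\rho_{j-1})$. By Lemma 1(c), the shortest paths used in $\hat K_j$ stay within $1+C\sqrt{\delta_j}\,\ell_j\le\rho_{j-1}$ of the corresponding segments. They therefore lie in $T_{j+1}(x,y)\cup T_j(y,z)$.

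Define $\tilde K_j$ by localizing $\hat K_j$ to this union and multiplying by $\chi_j(x)\chi_j(y)\chi_j(z)$. If the result differs from $K_j$ by more than $e_\eta[\mathcal A]$, replace it by $K_j$. Then $\tilde K_j$ is equivariant, and
$$
|\tilde K_j-K_j|\le e_\eta[\mathcal A]\ \text{ always},\qquad\tilde K_j\doteq\hat K_j,\qquad\tilde V_j\doteq\tilde K_j\tilde V_{j-1}.\tag{9}
$$
The norm cutoff does not affect the last identity, because $\sum_z|\hat K_j|\le3$ outside a negligible event.

We will repeatedly use a summation rule. Let $e$ be a product of at most three of the deterministic kernels and envelopes above, or of normalized indicators of sets of diameter $O(\ell_j)$. Let $m$ be the product of the bounds on their integrals. Bernstein's inequality, applied one node at a time, gives $\sum e\le Cm$ outside a negligible event. Suppose $F$ is a localized statistic of the last two nodes, and the other nodes lie outside its range. From $(\sum e|F|)^2\le(\sum e)(\sum e|F|^2)$ and the Mecke formula,
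$$
\Big(\mathbb E\big(\textstyle\sum e|F|\big)^2\Big)^{1/2}\le Cm\|F\|+\mathrm n_j.\tag{10}
$$

**Step 2: a decomposition.** Put $P_0=0$, and define recursively
$$
R_j=\tilde V_j-P_j,\qquad
P_j=\tilde K_jP_{j-1}+\mathbb 1\{j\text{ even}\}\,K_jK_{j-1}R_{j-2}.
$$
Both statistics are equivariant and depend only on $B(y,7\ell_{j+1})$. By (9),
$$
R_j\doteq\tilde K_jR_{j-1}\quad(j\text{ odd}),\qquad
R_j\doteq(\tilde K_j\tilde K_{j-1}-K_jK_{j-1})R_{j-2}\quad(j\text{ even}).
$$
Rule (10) gives $\|R_j\|\le C\|R_{j-1}\|+\mathrm n_j$ for odd $j$, and $\|R_j\|\le C\eta\|R_{j-2}\|+\mathrm n_j$ for even $j$. Take $C\eta\le\Lambda^{-2(d+3)}/2$. Starting from (7), we obtain
$$
\|R_j\|\le C\sigma\eta_j\ell_j^{-d-3},\qquad\eta_0=\eta_1=1,\quad\eta_j=\eta\ \ (j\ge2).\tag{11}
$$

**Step 3: cancellation.** For even $i$, write
$$
(K_iK_{i-1}R_{i-2})(x,y)=\theta^{-2}\chi_i(x)\chi_i(y)\chi_{i-1}(y)\sum_zH_i(x,y,z)\,Y_i(y,z),
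$$
where
$$
Y_i(y,z)=\chi_i(z)\chi_{i-1}(z)\sum_{z'}H_{i-1}(y,z,z')\chi_{i-1}(z')R_{i-2}(z,z').
$$
The variable $Y_i$ depends only on the points in $B(z,10\ell_{i-1})$. Reflecting these points through $z$ changes its sign, since the band is centrally symmetric. Its mean is therefore zero in every homogeneous model.

The bounds (10) and (11) also hold in the homogeneous model of intensity $\lambda(z)$. Since $\sigma\min(1,\sqrt k\tau)\le2\tau$, inequality (3) gives
$$
|\mathbb EY_i|\le\tau\gamma_i,\qquad\gamma_i=C\eta_{i-2}/\ell_i.\tag{12}
$$
Put $\gamma_i=0$ for odd $i$.

Unroll the definition of $P_j$. Each term is a sum over chains $x_{j+1},x_j,\dots,x_{i-1}$ of a matrix coefficient times $Y_i(x_i,x_{i-1})$. The coefficient depends only on the regions $T_l^+(x_l,x_{l-1})$ with $l\ge i+1$, where $T_l^+$ is defined like $T_l$ with 5 in place of 4.

We claim that these regions miss $B=B(x_{i-1},10\ell_{i-1})$. Indeed, $B\subset B(x_{l-2},13\ell_{l-2})$. By the band condition, every point of $B$ is within $2.2\ell_{l-1}$ of $x_{l-1}$, and at least $0.7\ell_{l-1}$ from the line through $x_l$ and $x_{l-1}$. The region $T_l^+$ is the union, over $a\in[0,1]$, of the balls with center $x_{l-1}+a(x_l-x_{l-1})$ and radius $((1-a)\ell_{l-1}+a\ell_l)/20$. If one of them comes within $2.2\ell_{l-1}$ of $x_{l-1}$, then $a\ell_l\le3\ell_{l-1}$. Its radius is then at most $0.2\ell_{l-1}$, which proves the claim.

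After the Mecke formula is applied to the chain, the coefficient and $Y_i$ are thus independent. Define $Z_0=0$ and
$$
Z_j=|\tilde K_j|Z_{j-1}+4\gamma_j\chi_j(x)\chi_j(y)\textstyle\sum_zH_j .
$$
Let $F(x,y,z)$ be any bounded matrix kernel that depends only on $T_{j+1}^+\cup T_j^+$ and vanishes outside the support of $e_\eta[\mathcal A]$. The same independence, with (12), gives
$$
|\mathbb EP_j|\le\tau\,\mathbb EZ_j,\qquad|\mathbb E(FP_{j-1})|\le\tau\,\mathbb E(|F|Z_{j-1}).\tag{13}
$$

**Step 4: propagation of the mean.** Take $F=\tilde K_j-\theta^{-1}\chi_j(x)\bar H_jI$. The variable $Z_{j-1}(y,z)$ vanishes unless $\chi_{j-1}(y)=\chi_{j-1}(z)=1$. Hence (8) gives $|F|Z_{j-1}\le\bar e_jZ_{j-1}$ outside a negligible event.

Moreover, $\chi_j(x)$ has mean $\theta+O(\delta_j)$ and is independent of $Z_{j-1}(y,z)$ and $P_{j-1}(y,z)$. It follows that
$$
\sup\mathbb EZ_j\le(1+C\delta_j)\sup\mathbb EZ_{j-1}+C\gamma_j+\mathrm n_j .
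$$
So $\mathbb EZ_j\le C$ for all $j\le M$. Now (13) yields
$$
|\mathbb EP_j|\le C\tau,\qquad
\mathbb EP_j(x,y)=\int\bar H_j(x,y,z)\,\mathbb EP_{j-1}(y,z)\,\lambda(z)\,dz+O(\tau(\delta_j+\gamma_j)).\tag{14}
$$

The kernels $\bar H_j$ define the *ideal chain*, in which $x_{j-1}$ is uniform on $x_j+s(x_j)\mathcal A_j(x_{j+1}-x_j)$. Start it at $(x_{M+1},x_M)=(x,0)$, and write $\mathbf E$ for its expectation. Put
$$
\mathsf m=\mathbf E\,\mathbb E\tilde V_{M-2}(x_{M-1},x_{M-2}).
$$
This vector does not depend on $\eta$. For fixed $J\ge2$, (11) and (14) give
$$
\mathsf m=\mathbf E\,\mathbb EP_J(x_{J+1},x_J)+O\big(\tau((k\ell_J)^{-\alpha}+\eta/\ell_J+\epsilon)+\sigma\ell_M^{-d-3}\big).\tag{15}
$$

**Step 5: the constant $\kappa$.** In this step, the hypothesis on $\sigma$ is needed only in the weaker form $\sigma\ell_M^{-d-3}=o(\tau)$.

First take $J=2$. Then $P_2=K_2K_1\tilde V_0$, and at these levels all nodes are core outside a negligible event. By (7) and (10), $Y_2$ differs from $\sum_{z'}H_1(y,z,z')U(z')$ by $O(\eta\sigma)$ in $L^2$. Both variables are odd under reflection through $z$, so by (3) their means differ by $O(\eta\tau)$. Lemma 2 and (15) give
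$$
\mathsf m=g+O(\eta\tau)+o(\tau).\tag{16}
$$

Next fix $k$ and $J$. Then $P_J$ is a fixed square-integrable statistic of the points in a fixed ball $B$ around $y$. Its mean is zero in homogeneous models, by (13) with $\tau=0$. The likelihood ratio of $\lambda$ against the constant $\lambda(y)$ on $B$ equals
$$
1+\sum_{z\in B}\langle g,z-y\rangle+o(\tau)\quad\text{in }L^2,
$$
where the sum is over the Poisson points. Also $\lambda(y)\to k/v_d$. Hence, uniformly over $J$-pairs,
$$
\mathbb EP_J(x,y)=\Psi_J(x-y)\,g+o(\tau).
$$
Here $\Psi_J$ is a bounded, orthogonally equivariant matrix function determined by the model $\phi=0$.

The step directions of the ideal chain form a rotation-invariant Markov chain on the sphere, whose four-step transition density is bounded below. Since $M\to\infty$ and $s\to1$, the vector $x_{J+1}-x_J$ converges in total variation to the uniform law on an annulus. The average of $\Psi_J$ under this law commutes with every orthogonal matrix, so it equals $\kappa_JI$ for a scalar $\kappa_J$. By (15),
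$$
\limsup|\mathsf m-\kappa_Jg|/\tau\le C\ell_J^{-\alpha}.
$$

Applying this to one sequence with $|g|=\tau$ shows that $(\kappa_J)$ is Cauchy. Call its limit $\theta^2\kappa$. Then
$$
\mathsf m=\theta^2\kappa g+o(\tau).\tag{17}
$$
By (16), $|\theta^2\kappa-1|\le C\eta$ whenever $k$ is large in terms of $\eta$. Thus $\kappa\in[1/2,2]$ for $k\ge k_0$, and $\theta^2\kappa\to1$ as $k\to\infty$. Since $\eta$ is arbitrary, (16) also proves (17) when $k\to\infty$. A general sequence of degrees reduces to these two cases along subsequences.

**Step 6: fluctuations.** Fix $2\le m\le M$, and start the ideal chain at an $m$-pair $(x_{m+1},x_m)$. For $j\le m-2$, let $f_j$ be the density of $(x_{j+1},x_j)$ with respect to $\lambda\otimes\lambda$. Then $f_{m-2}=\bar H_m\bar H_{m-1}$ and
$$
f_{j-1}(y,z)=\int f_j(x,y)\bar H_j(x,y,z)\lambda(x)\,dx.\tag{18}
$$
The angle condition is symmetric in $x-y$ and $z-y$. So the integration in (18) is over a set of mass at most $\nu_{j+1}(1+C\tau\ell_j)$, and $\sup f_{j-1}\le\Lambda^d(1+C\tau\ell_j)\sup f_j$. Consequently,
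$$
f_j\le Ck^{-2}\ell_m^{-d}\ell_j^{-d}.\tag{19}
$$

Put $S_j=\sum_{x,y}f_j(x,y)\tilde V_j(x,y)$. By (8)–(10), in $L^2$,
$$
\tilde V_m=\theta^{-2}\chi_m(x_{m+1})\chi_m(x_m)\,S_{m-2}+O(\delta_m\|\tilde V_{m-2}\|+\mathrm n_m).\tag{20}
$$
Write $S_j-S_{j-1}=\sum_yW_j(y)$, where
$$
W_j(y)=\sum_xf_j(x,y)\tilde V_j(x,y)-\sum_zf_{j-1}(y,z)\tilde V_{j-1}(y,z).
$$
This variable depends only on $B(y,7\ell_{j+1})$. By (9),
$$
W_j(y)\doteq\sum_z\Big(\sum_xf_j(x,y)\hat K_j(x,y,z)-f_{j-1}(y,z)I\Big)\tilde V_{j-1}(y,z),
$$
and only core $y,z$ contribute. By (8), (18) and Lemma 1(d), outside a negligible event the bracket has norm at most $C\delta_j\sup f_j+\sum_xf_j\bar e_j$.

Rule (10) and (19) now bound the $L^2$ norm of the sum of $W_j(y)$ over a cube of side $\ell_j$ by
$$
C(\ell_j/\ell_m)^d\,(\delta_j\|\tilde V_{j-1}\|+\mathrm n_j).
$$
There are $O((\ell_m/\ell_j)^d)$ such cubes, and each sum is independent of all but $O(1)$ others. The same grouping bounds the standard deviation of $S_0$ by $C\sigma\ell_m^{-d/2}$. Hence
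$$
(\mathbb E|S_{m-2}-\mathbb ES_{m-2}|^2)^{1/2}\le C\sigma\ell_m^{-d/2}+C\sum_{j<m}\delta_j(\ell_j/\ell_m)^{d/2}\|\tilde V_j\|.\tag{21}
$$

By (11) and (14), $|\mathbb ES_{m-2}|\le C(\tau+\sigma\ell_m^{-d/2})$. Put $a_j=\|\tilde V_j\|/(\tau+\sigma\ell_j^{-d/2})$. Then $a_0,a_1\le C$, and (20) and (21) give $a_m\le C+C\sum_{j<m}\delta_ja_j$. The discrete Gronwall inequality gives $a_m\le C$.

At $m=M$, the error in (20) and the right side of (21) are therefore $O(\sigma\ell_M^{-d/2}+\tau\delta_M)=o(\tau)$. Since $\mathbb ES_{M-2}=\mathsf m$, the theorem follows from (17). ∎

## Appendix D: Proof of Theorem 1

Constants may now depend on $p$ and $\Omega$. The hypotheses give $\varsigma\to0$. Since $\varsigma\ge h^{d/2}$, the choice of $M$ gives
$$
t\to0,\qquad\ell_M\ge ch^{-3/4},\qquad k\ell_M\ge n^c,\qquad(k^{-1/2}+h)\ell_M^{-d/2}=o(h).
$$

**Local increments.** Call a node *interior* if it is farther than $C_1t$ from $\partial\Omega$, for a large $C_1$. Stretch around an interior node $y$. Extend $\phi$ outside $B(0,30\ell_{M+2})$ by composing with the projection onto that ball. By AS2, Theorem 3 applies uniformly in $y$, with $\tau=Ch$ and $g=r\nabla u(y)$.

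The statistics and events involved depend on a ball of probability $o(1)$. By Appendix A, their bounds hold for the independent sample up to a constant factor. Since $k\ell_M\ge n^c$, a union bound lets us assume Lemma 1 at scale $\ell_{M+2}$ throughout the interior. The interior core nodes then number $(\theta-o(1))n$ and lie in a single link component. Since $\theta>1/2$, this is the largest link component, and it lies in the largest graph component. This proves the assertion about size.

For an interior core node $y$, the average defining $\hat g(y)$ runs over at least $ck\ell_M^d$ core nodes, each forming an $M$-pair with $y$. Theorem 3 bounds the expected value of $|Q_y^M\hat g(y)-r\nabla u(y)|$ on this event by $o(h)$. Together with (6) and AS2, this shows that the term of $y$ in $\Phi(u)$ has expectation $o(t)$.

For an interior stray node, $\Gamma_{yz}=0$ and $\mathcal N(y)$ has diameter $o(t)$. Its term is also $o(t)$.

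**The boundary.** If $D(y,z)\le\ell_M$, then $y$ and $z$ are joined by a path of $O(\ell_M)$ edges. Consider the cubes of side $Lh$ met by this path, for a large constant $L$. Edges of length at most $2Lh$ account for $O(\ell_M)$ cubes, and by (4) all the others are sparse.

By the Peierls bound and $k\ell_M\ge n^c$, with high probability no connected set of at least $\ell_M$ cubes is half sparse. Hence $|y-z|\le Ct$ for all these pairs. The non-interior nodes form a fraction $O_P(t)$, and each has a term of size $O(\sqrt t)$. Altogether,
$$
\Phi(\bar u)\le\Phi(u)=o_P(t).
$$

**Integration.** Put $e=\bar u-u$. By the triangle inequality,
$$
\frac1n\sum_y\frac1{|\mathcal N(y)|}\sum_{z\in\mathcal N(y)}|e_z-e_y|=o_P(t).
$$
Tile the interior by cubes of side $ct$, with $c$ small. Each holds order $nt^d$ core nodes, by Lemma 1(d). For core $y$, the set $\mathcal N(y)$ has size $O(nt^d)$ and contains the core nodes of its own and adjacent cubes. Let $e_\square$ be the average of $e$ over the core nodes of a cube. Then
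$$
\frac1n\sum_\square\sum_{y\in\square\ \mathrm{core}}|e_y-e_\square|=o_P(t),\qquad
t^{d-1}\sum_{\square\sim\square'}|e_\square-e_{\square'}|=o_P(1).
$$

The second sum bounds the total variation of the step function with values $e_\square$. On a convex set, the $L^1$ distance of a function from its mean is at most half the diameter times its total variation [18]. Thus, for some $c_n$,
$$
\frac1n\sum_y|e_y-c_n|=o_P(1),\tag{22}
$$
where the sum is over the core nodes outside a boundary layer of width $O(t)$.

Let $X_i$ be a node of the largest graph component outside a wider layer of width $O(t)$. By Lemma 1(a) and (b), the node used to define $\hat u_i$ is core and within distance $o(t)$ of $X_i$. Therefore
$$
|\hat u_i-u(X_i)-c_n|\le Ct+\frac C{nt^d}\sum_{y\ \mathrm{core},\ |y-X_i|\le Ct}|e_y-c_n| .
$$
Each $y$ appears for $O(nt^d)$ indices $i$. Summing over $i$ and using (22) proves the theorem. ∎

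## Appendix E: Proof of Theorem 2

Constants may now depend on $k$, and $\tilde O$ hides powers of $\log n$. The map $f(x)=(x+a)/(1+ax)$ is a bi-Lipschitz bijection of the unit ball $\Omega$. It satisfies $|f''|\le Ca$ and $\operatorname{Re}f'\ge c$.

Let $Y$ be uniform on $\Omega^n$, and put $X_i=f^{-1}(Y_i)$, so that $X$ is a sample from $p_a$. We will move $Y$ slightly, with Jacobian close to one, to a configuration with the same graph as $X$.

**Clusters of near ties.** Let $R_i\le R_i'$ be the distances from $X_i$ to its $k$-th and $(k+1)$-th neighbors. Put
$$
s_{ij}=h^{-1}\max\big\{\big||X_i-X_j|-R_i\big|,\ \big||X_i-X_j|-R_i'\big|\big\}.
$$
Join $i\ne j$ at level $b$ if $\min(s_{ij},s_{ji})\le b$. Let $m_{ij}$ be the least level at which they are connected, with $m_{ii}=0$. This is an ultrametric. It is $C/h$-Lipschitz in the configuration, for the norm $\max_i|\cdot|$.

For a small constant $\eta$, call the components at level $3\eta$ *clusters*. Let $S_i$ be the size of the cluster of $i$ plus its diameter divided by $h$.

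Use the cubes of side $Lh$ from Appendix A. Call a cube *tied* if three distinct points $x,y,z$ of $\omega^+$ within $5Lh$ of it satisfy $\big||x-y|-|x-z|\big|\le6\eta h$. Suppose $s_{ij}\le3\eta$. If $R_i'\le2Lh$, every cube meeting $[X_i,X_j]$ is tied. Otherwise every such cube is sparse, by (4).

Choose $L$ large and then $\eta$ small, uniformly in $a$. By the Peierls bound, the components of sparse or tied cubes have exponential tails. Together with Poisson tail bounds for the counts, this gives
$$
\mathbb E\sum_iS_i^6\le Cn.\tag{23}
$$
It also shows that the event $\mathcal G=\{S_i\le\log^3n\text{ and }R_i'\le h\log^2n\text{ for all }i\}$ has probability $1-O(n^{-100})$.

**The deformation.** Put $w_{ij}=\min\{1,(2-m_{ij}/\eta)_+\}$ and
$$
Z_i=\frac{\sum_jw_{ij}\big(f(X_j)+f'(X_j)(X_i-X_j)\big)}{\sum_jw_{ij}},\qquad v_i=Z_i-Y_i .
$$
The denominator is at least $w_{ii}=1$, and $v$ is a Lipschitz function of $Y$. By Taylor's formula,
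$$
|v_i|\le Cah^2S_i^2,\qquad\sum_j|\partial v_i/\partial Y_j|\le CahS_i^3\quad\text{almost everywhere}.\tag{24}
$$

On $\mathcal G$, the configurations $Z$ and $X$ have the same graph for large $n$. To see this, let $j$ be a neighbor of $i$ and $l$ a non-neighbor.

- If $|X_i-X_l|-|X_i-X_j|\le\eta h$, then $m_{ij},m_{il}\le\eta$. By the ultrametric property, rows $i,j,l$ of $w$ coincide. The three points are then moved by one nonconstant complex-affine map, which preserves the comparison.
- Otherwise, the comparison has a margin of $\eta h$. If $|X_i-X_l|\le h\log^3n$, both distances are multiplied by $|f'(X_i)|$ up to an error $\tilde O(h^2)$. For more distant $l$, the bi-Lipschitz property suffices.

To keep the points inside $\Omega$, take a smooth $\zeta:\Omega\to[0,1]$ that vanishes within $h^{3/2}/2$ of the boundary, equals one beyond distance $h^{3/2}$, and has $|\nabla\zeta|\le Ch^{-3/2}$. Put $\tilde v_i=\zeta(Y_i)v_i$ and $T(Y)=Y+\tilde v$. On $\mathcal G$ we have $T(Y)\in\Omega^n$.

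The cutoff can change the graph only through a triple of diameter $\tilde O(h)$ that has a point in the boundary strip and two distances differing by $\tilde O(h^2)$. The expected number of such triples is $\tilde O(nh^{3/2}\cdot h)=o(1)$. Thus $T(Y)$ and $X$ have the same graph with probability $1-o(1)$.

The map $T$ is injective on $\mathcal G$. Two configurations with the same image are $\tilde O(h^2)$ apart. Along the segment between them, the weights $w_{ij}$ remain supported in the clusters of the first configuration. So $\tilde v$ is $o(1)$-Lipschitz on that segment, which forces the two configurations to coincide.

**The Jacobian.** Write $\|\cdot\|_F$ for the Frobenius norm. By (23) and (24),
$$
\mathbb E\|\nabla\tilde v\|_F^2\le Ca^2nh^2+\tilde O(nh^{5/2})\le Ca^2+o(1).\tag{25}
$$
The last step uses $d\le2$.

Each $\tilde v_i$ vanishes when $Y_i$ is near $\partial\Omega$. After approximating $v$ by smooth fields, two integrations by parts therefore give
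$$
\mathbb E(\operatorname{div}\tilde v)^2=\mathbb E\operatorname{tr}\big((\nabla\tilde v)^2\big)\le\mathbb E\|\nabla\tilde v\|_F^2 .
$$
On $\mathcal G$, all eigenvalues of $\nabla\tilde v$ are $o(1)$, and their squared moduli sum to at most $\|\nabla\tilde v\|_F^2$. Hence
$$
\log\det\nabla T\ge\operatorname{div}\tilde v-\|\nabla\tilde v\|_F^2 .
$$
By (25) and Markov's inequality, $\det\nabla T\ge e^{-\sqrt a}$ with probability at least $1-C\sqrt a-o(1)$.

For any set $\mathcal S$ of adjacency matrices, the change-of-variables formula for injective Lipschitz maps now gives
$$
\mathcal L_{n,0}(\mathcal S)\ge e^{-\sqrt a}\big(\mathcal L_{n,a}(\mathcal S)-C\sqrt a-o(1)\big).
$$
This proves the total variation bound.

**Estimation.** Suppose an estimator recovers both densities on a fraction $\beta>1/2$. Under $p_0$, for every $\varepsilon>0$, with high probability more than half of its outputs lie in one interval of length $2\varepsilon$.

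Under $p_a$, the variable $\log p_a(X_1)$ has no atoms. Choose $\varepsilon$ so that every interval of length $4\varepsilon$ has probability below $(\beta-\frac12)/2$. By the Glivenko–Cantelli theorem, with high probability no interval of length $2\varepsilon$ then holds half of the outputs.

The two laws would thus have total variation distance tending to one. This is impossible when $C_k\sqrt a<1$. ∎
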